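# A Theory of Sampling in Probabilistic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who boosts probabilistic classifiers does not know their success probabilities and must estimate them by calling the classifiers. We determine exactly what this costs. For every edge and every number $R$ of calls per example and classifier, we give the best exponential rate at which the expected training error can be guaranteed to decrease. We compare two kinds of boosters: those that sample all examples equally, and those that distribute their calls adaptively. For very weak classifiers, the first kind keeps a fraction $R/(R+4)$ of the rate of Adaboost if $R\le4$, and $1-1/\sqrt R$ if $R\ge4$. The second keeps $R/(R+1)$, so that $R$ adaptive calls are worth $(R+1)^2$ uniform ones. The lower bounds hold for every way of combining the weak classifiers, including decision trees and matryoshki.

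## 1 Introduction

Boosting builds an accurate classifier from weak ones by concentrating on the examples on which they fail. With $T$ weak classifiers of edge $\varepsilon$, the training error of Adaboost [1] is at most $\rho^T$, where $\rho=\sqrt{1-4\varepsilon^2}$, and this rate is optimal [2, 3]. These results assume that the booster can see where each classifier fails. If a classifier is randomized, a correct answer during training may be luck that will not be repeated at run time.

Grossmann [4] extended Adaboost to such classifiers and obtained the same bound $\rho^T$ when their success probabilities are known. He proposed two rules for deciding how many samples to take, and left the effect of the estimation errors to future work. Wang, Ma, Hsieh and Yung [5] study a probabilistic Adaboost that calls each classifier once per example. Their classifiers are given in advance, and they bound the size of the dataset needed to estimate the coefficients. Kim, Cassuto and Varshney [6] study noise that affects the weak classifiers at run time.

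We ask a question that these works do not: *what is the best rate that any booster can guarantee with a given number of samples?* It is not a standard estimation problem. The errors of the estimates enter the weights, the weights determine the next classifier, and the learner may then neglect precisely the examples that have been lucky.

We answer it for every edge, with matching upper and lower bounds. To our knowledge, the optimal rate was not known for any finite $R$. As $\varepsilon\to0$, the fraction of Adaboost's exponent that can be kept is as follows.

| Calls per example and classifier | 1 | 2 | 3 | 4 | 9 | 100 |
|---|---|---|---|---|---|---|
| Uniform sampling | 1/5 | 1/3 | 3/7 | 1/2 | 2/3 | 9/10 |
| Adaptive sampling | 1/2 | 2/3 | 3/4 | 4/5 | 9/10 | 100/101 |

The first row is reached by the update rule of [4], with maximum likelihood (ML) estimates and a suitable fixed step. The second is reached by a new algorithm, which goes back to earlier classifiers when an example looks suspicious.

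Our tools come from hypothesis testing. We use the method of types [7] and a change of measure in the manner of Lai and Robbins [8]. The gap between the two rows is analogous to that between fixed-length and sequential tests [9]. The adaptive exponent turns out to be a weighted Jensen–Shannon divergence, the quantity that appears in Gutman's work on classification from training sequences [10].

Section 2 defines the problem and states the result. Section 3 bounds the error of Adaboost with uniform sampling, and Section 4 shows that this bound is optimal. Section 5 treats adaptive sampling, and Section 6 discusses the findings.

## 2 Sampled weak learner

Fix $0<\varepsilon<\frac12$ and an integer $R\ge1$, and put $p=\frac12+\varepsilon$. The dataset is $(X_1,y_1),\dots,(X_N,y_N)$, with distinct $X_n$ and $y_n=\pm1$. At stage $t=1,\dots,T$, the booster passes a distribution $D_t$ on the examples to the learner, which returns an oracle $h_t$. Each call to $h_t(X_n)$ independently returns $y_n$ with some probability $q_{t,n}$, and $-y_n$ otherwise.

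**Definition:** As in [4], the learner is a *probabilistic weak learner* of edge $\varepsilon$ if it always satisfies
$$\sum_n D_t(n)\,q_{t,n}\ge p. \tag{1}$$

Nothing else is assumed of the learner. In particular, it may be randomized and may remember the answers that its oracles have given.

The booster knows $\varepsilon$, $R$ and $T$, and may be randomized, but learns about the $q_{t,n}$ only through calls. It outputs an arbitrary function $H:\{\pm1\}^T\to\{\pm1\}$. Its training error, measured with one fresh call to each oracle, is
$$\mathrm{Loss}=\frac1N\sum_n \Pr\big(H(h_1(X_n),\dots,h_T(X_n))\ne y_n\big).$$
This covers the weighted votes, decision trees and matryoshki of [4]. The Loss is a random variable, since it depends on the course of training. We consider two kinds of boosters.

- A *uniform* booster calls each new $h_t$ exactly $R$ times on each example. We write $k_{t,n}$ for the number of correct answers.
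- An *adaptive* booster may call any oracle it has received, on any example, at any time. Against every weak learner, its expected number of calls must be at most $RNT$.

Let $\mathrm{Err}^u_T$ and $\mathrm{Err}^a_T$ be the infimum, over boosters of each kind, of the supremum of $\mathbb E(\mathrm{Loss})$ over datasets and weak learners. Both are non-increasing in $T$.

We write $\mathrm{KL}$ for relative entropy, $d(b\|q)$ for that between Bernoulli laws, $B_q$ for the binomial law with parameters $(R,q)$, and $P[f]$ for the mean of $f$ under $P$. The exponent of Adaboost is $\mathcal E_0=\ln(1/\rho)=d(\frac12\|p)$. Let $\mathcal M$ be the set of finite mixtures $\sum_q\mu(q)B_q$ such that $\mu$ has mean at least $p$. For $0<\theta<1$, $\alpha\in\mathbb R$ and a positive function $w$ on $\{0,\dots,R\}$, put
$$\phi_\alpha(q)=qe^{-\alpha}+(1-q)e^{\alpha},\qquad Z=\sup_{P\in\mathcal M}P[w],\qquad C=\max_{0\le q\le1}\ \phi_\alpha(q)\,B_q\big[w^{-\theta/(1-\theta)}\big]^{1-\theta}.$$
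Finally, with $q^*=(Rp+\frac12)/(R+1)$, define
$$\mathcal E_u=\sup_{\theta,\alpha,w}\ -\ln(Z^\theta C),\qquad \mathcal E_a=R\,d(p\|q^*)+d(\tfrac12\|q^*). \tag{2}$$

**Main result:** *For every $\varepsilon$ and $R$, as $T\to\infty$,*
$$\mathrm{Err}^u_T=e^{-T\mathcal E_u+o(T)}\qquad\text{and}\qquad \mathrm{Err}^a_T=e^{-T\mathcal E_a+o(T)}. \tag{3}$$
*For fixed $R$ and $\varepsilon\to0$,*
$$\frac{\mathcal E_u}{\mathcal E_0}\to\kappa=\begin{cases}R/(R+4)&\text{if }R\le4,\\ 1-1/\sqrt R&\text{if }R\ge4,\end{cases}\qquad\qquad \frac{\mathcal E_a}{\mathcal E_0}\to\frac R{R+1}. \tag{4}$$
*For fixed $\varepsilon$ and $R\to\infty$,*
$$\mathcal E_0-\mathcal E_u=\Theta(1/\sqrt R)\qquad\text{and}\qquad\mathcal E_0-\mathcal E_a=\Theta(1/R). \tag{5}$$

## 3 Adaboost with uniform sampling

Given $\alpha$ and $w$, we start with uniform weights and update them by
$$D_{t+1}(n)=D_t(n)\,w(k_{t,n})/\hat Z_t,$$
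where $\hat Z_t$ is the normalizing constant. The output is the sign of $\alpha\sum_th_t$, with ties broken arbitrarily. The choice $w(k)=\phi_\lambda(k/R)$ gives the update of [4], with the ML estimate $k/R$ and a fixed step $\lambda$.

### 3.1 Boosting property

The usual exponential bound gives
$$\mathrm{Loss}\le\frac1N\sum_n\prod_t\phi_\alpha(q_{t,n}). \tag{6}$$
The booster cannot observe this quantity. It observes $\prod_t\hat Z_t=\frac1N\sum_n\prod_tw(k_{t,n})$. To relate the two, let
$$M=\frac1N\sum_n\prod_t\left(\frac{\phi_\alpha(q_{t,n})}{C\,w(k_{t,n})^\theta}\right)^{1/(1-\theta)}.$$
Hölder's inequality, applied to the sum in (6), yields
$$\mathrm{Loss}\le C^T\Big(\prod_t\hat Z_t\Big)^\theta M^{1-\theta}. \tag{7}$$

Condition on everything that precedes the calls of stage $t$. By the definition of $C$, the factors of index $t$ in $M$ have mean at most 1. The mean of $\hat Z_t$ is $P[w]$ for $P=\sum_nD_t(n)B_{q_{t,n}}$, which is in $\mathcal M$ by (1). Hence $\mathbb E(M)\le1$ and $\mathbb E(\prod_t\hat Z_t)\le Z^T$. A second use of Hölder's inequality gives $\mathbb E(\mathrm{Loss})\le(Z^\theta C)^T$. Therefore, for every $T$,
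$$\mathrm{Err}^u_T\le e^{-T\mathcal E_u}. \tag{8}$$

### 3.2 Bound for the ML estimate

We now make the bound explicit for Adaboost's own step. Let $r=p/(1-p)$, $\lambda=\frac12\ln r$ and $w(k)=\phi_\lambda(k/R)$, so that $Z=\phi_\lambda(p)=\rho$. Assume $R>r^3$, and take
$$\theta=1-\sqrt{r^3/R},\qquad\alpha=\theta\lambda,\qquad s=\theta/(1-\theta).$$
We show that $C\le1$.

Fix $q$. Let $\xi_1,\dots,\xi_R$ be independent, equal to $c=e^{-\lambda}/\phi_\lambda(q)$ with probability $q$ and to $rc$ otherwise. They have mean 1; let $\sigma^2$ be their variance. Put $S_j=1+\sum_{i\le j}(\xi_i-1)/R$, which lies in $[c,rc]$. The expression maximized in $C$ equals $\mathbb E(\xi_1^\theta)\,\mathbb E(S_R^{-s})^{1-\theta}$. Since $rc\ge1$, Taylor's formula at 1 gives
$$\ln\mathbb E(\xi_1^\theta)\le-\frac{\theta(1-\theta)\sigma^2}{2r^2c^2}.$$

Since $s\le R/r$, every $x$ between $S_{j-1}$ and $S_j$ satisfies
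$$(S_{j-1}/x)^s\le\big(1+(r-1)/R\big)^s\le e^{1-1/r}\le r.$$
Thus $x^{-s-2}\le rS_{j-1}^{-s}/c^2$, and Taylor's formula at $S_{j-1}$ gives
$$\mathbb E(S_j^{-s}\mid S_{j-1})\le S_{j-1}^{-s}\left(1+\frac{s(s+1)r\sigma^2}{2c^2R^2}\right).$$
It follows that
$$(1-\theta)\ln\mathbb E(S_R^{-s})\le\frac{\theta r\sigma^2}{2(1-\theta)c^2R}=\frac{\theta(1-\theta)\sigma^2}{2r^2c^2}.$$
The two estimates cancel, so $C\le1$ and
$$\mathbb E(\mathrm{Loss})\le\rho^{\left(1-\sqrt{r^3/R}\right)T}. \tag{9}$$

This also tells the user how far to trust the estimated bound $\prod_t\hat Z_t$. By (7) and Markov's inequality, $\mathrm{Loss}\le\delta^{\theta-1}(\prod_t\hat Z_t)^\theta$ with probability at least $1-\delta$, whether or not (1) holds.

## 4 Limits of uniform sampling

We now show that no uniform booster improves the exponent in (8). The learner will secretly choose a few examples as targets. It treats a target badly for as long as its observed counts could be those of an ordinary example.

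### 4.1 Dual form of the exponent

A *scenario* consists of a law $P\in\mathcal M$ and a finite list of items $(\nu_i,u_i,a_i,b_i)$. Here $\nu$ is a probability vector, $u_i,b_i\in[0,1]$, each $a_i$ is a law on $\{0,\dots,R\}$, and $\sum_i\nu_ib_i=\frac12$.

The counts of ordinary examples will have law $P$. At a fraction $\nu_i$ of the stages, a target will have success probability $u_i$, will happen to show counts distributed as $a_i$, and will happen to get a fraction $b_i$ of correct answers at run time. With $a=\sum_i\nu_ia_i$, put
$$I_1=\mathrm{KL}(a\|P),\qquad I_2=\sum_i\nu_i\,\mathrm{KL}(a_i\|B_{u_i}),\qquad I_3=\sum_i\nu_i\,d(b_i\|u_i).$$
The *cost* of the scenario is $I=\max(I_1,I_2)+I_3$. Let $I^*$ be the infimum of the costs. It is finite: take $P=B_p$ and one item with $u_1=\frac12$. We show that $I^*\le\mathcal E_u$.

Drop the constraint on the $b_i$, let $c$ be any law on $\{0,\dots,R\}$, and consider all the points
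$$\Big(a-c,\ \sum_i\nu_i(2b_i-1),\ x_1,\ x_2\Big)\quad\text{with real } x_1\ge\mathrm{KL}(c\|P)+I_3,\ \ x_2\ge I_2+I_3.$$
The first coordinate lies in the space of vectors of sum zero. These points form a convex set, because lists can be concatenated and KL is jointly convex. The set contains no point $(0,0,x_1,x_2)$ with $x_1,x_2<I^*$. By separation, there is a nonzero linear form $(f,\alpha,\theta_1,\theta_2)$, with $\theta_1,\theta_2\ge0$, which is at least $(\theta_1+\theta_2)I^*$ on the set.

With $P=B_p$ and $u_1=\frac12$, the first two coordinates range over a neighborhood of zero. So $\theta_1+\theta_2>0$, and we may assume $(\theta_1,\theta_2)=(\theta,1-\theta)$. For a list with the single item $(1,q,a,b)$ we get, whenever the divergences are finite,
$$\big\{\theta\,\mathrm{KL}(c\|P)-c[f]\big\}+\big\{(1-\theta)\,\mathrm{KL}(a\|B_q)+a[f]\big\}+\big\{d(b\|q)+\alpha(2b-1)\big\}\ge I^*.$$
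The left side is affine in $(\theta,f,\alpha)$ and non-negative at $(\frac12,0,0)$. Moving a fraction $\eta$ of the way to that point, we may assume $0<\theta<1$, at the price of replacing $I^*$ by $(1-\eta)I^*$.

Now set $w=e^{f/\theta}$ and use the identity $\min_c\{\mathrm{KL}(c\|P)-c[g]\}=-\ln P[e^g]$. The minima of the three braces over $c$, $a$ and $b$ are
$$-\theta\ln P[w],\qquad-(1-\theta)\ln B_q\big[w^{-\theta/(1-\theta)}\big],\qquad-\ln\phi_\alpha(q).$$
Since $P$ and $q$ are arbitrary, $-\ln(Z^\theta C)\ge(1-\eta)I^*$. Letting $\eta\to0$,
$$I^*\le\mathcal E_u. \tag{10}$$

### 4.2 Building a hard weak learner

Fix a scenario of finite cost. We first adjust it, with an arbitrarily small increase in cost. By mixing $P$ with a little of $B_{(1+p)/2}$, we may assume that $c=\min_kP(k)>0$ and that the mixing law $\mu$ has mean $p+2\eta$ for some $\eta>0$. We then make the numbers $\nu_ib_i$, $\nu_i(1-b_i)$ and $a_i(k)$ rational, preserving their zeros and the linear constraints on them.

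Let $\ell$ be such that all of $\ell\nu_i$, $\ell\nu_ib_i$ and $\ell\nu_ia_i(k)$ are integers. Take $T=m\ell$, and divide the stages into $m$ blocks of length $\ell$.

**One example.** We define a process $(q_t,k_t)_{t\le T}$, in which each $k_t$ is drawn from $B_{q_t}$.

- With probability $1-\pi$, the example is *ordinary*, and the $q_t$ are drawn independently from $\mu$.
- With probability $\pi$, it starts as a *target*. In each block, the items are placed in a uniformly random order, item $i$ occurring $\ell\nu_i$ times, and $q_t=u_i$ at its stages.
- A target *survives* a block if, for every $i$, the counts at the stages of item $i$ have empirical law $a_i$. Otherwise it ceases to be a target, and $q_t=1$ from then on.

Recall that $j$ independent draws from a law $P'$ on $K$ letters have a given feasible empirical law $a'$ with probability between $(j+1)^{-K}e^{-j\mathrm{KL}(a'\|P')}$ and $e^{-j\mathrm{KL}(a'\|P')}$ [7, Thm. 11.1.4]. For some $\Delta=O(\ln\ell)$, the following therefore hold in each block.

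1. The counts of an ordinary example have empirical law $a$ with probability $\sigma_1\ge e^{-\ell I_1-\Delta}$.
2. A target survives with probability $\sigma_2$, where $e^{-\ell I_2-\Delta}\le\sigma_2\le e^{-\ell I_2}$.
3. Given the order of the items, exactly half of a target's run-time answers are correct with probability at least $e^{-\ell I_3-\Delta}$.

We choose
$$\pi=\tfrac12\,\eta\,c^\ell\exp\big(-T\max(I_1-I_2,0)-m\Delta\big).$$

**Targets remain hidden.** By symmetry, the counts in a block that a target survives are uniform among the sequences of empirical law $a$. Each complete block thus multiplies the odds of "still a target" against "ordinary" by at most $\sigma_2/\sigma_1$. An incomplete block multiplies them by at most $c^{-\ell}$. By the choice of $\pi$, these odds never exceed $\eta$. Hence
$$\mathbb E(q_t\mid k_1,\dots,k_{t-1})\ge(1-\eta)(p+2\eta)\ge p+\eta. \tag{11}$$

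**Targets cause errors.** Let $z\in\{\pm1\}^T$ record which run-time answers are correct, and let $Q$ be its law. Let $\mathcal B$ be the set of vectors whose sum is zero in every block. Then
$$\beta=Q(\mathcal B)\ge\pi\sigma_2^me^{-TI_3-m\Delta}\ge\tfrac12\,\eta\,c^\ell e^{-TI-3m\Delta}.$$
The law $Q$ is invariant under permutations within blocks, so it is constant on $\mathcal B$. An example of label $y$ presents the vector $yz$ to $H$. Since $\mathcal B=-\mathcal B$, every $H$ satisfies
$$\tfrac12\,Q\big(H(z)=-1\big)+\tfrac12\,Q\big(H(-z)=+1\big)\ge\beta/2. \tag{12}$$

**The learner.** Take $N/2$ examples of each label. The learner runs one copy $(q_{t,n},k_{t,n})$ of the process for each example. Call $n$ *heavy* at stage $t$ if $D_t(n)>N^{-1/2}$.

On a heavy example, the learner makes $h_t$ always correct, and draws $k_{t,n}$ privately from $B_{q_{t,n}}$. On any other example, it uses the success probability $q_{t,n}$, and takes for $k_{t,n}$ the count obtained by the booster. Should this classifier violate (1), the learner gives up and returns perfect classifiers from then on. It is thus a weak learner.

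Consider the run in which the learner never gives up. Whatever the booster does, the $N$ copies are independent and have the law defined above. Moreover, $D_t$ is a function of the earlier $k_{t',n}$ and of independent randomness, in which we include the order of the answers within each count.

Given these, the $q_{t,n}$ are independent and satisfy (11). The squared weights of the non-heavy examples sum to at most $N^{-1/2}$. By Hoeffding's inequality, the probability that (1) ever fails is at most $Te^{-2\eta^2\sqrt N}$.

Now let $N\to\infty$ with $T$ fixed. At most $T\sqrt N$ examples are ever heavy. By the law of large numbers, the average law of $z$ within each class therefore tends to $Q$ in probability. By (12), with probability tending to 1, *every* function $H$ has $\mathrm{Loss}\ge\beta/4$.

Since $\mathrm{Err}^u_T$ is monotone in $T$, this shows that $\limsup_T-\frac1T\ln\mathrm{Err}^u_T\le I+3\Delta/\ell$. Let $\ell\to\infty$, take the infimum over scenarios, and combine with (8) and (10). We obtain the first half of (3), in the form
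$$\lim_{T\to\infty}-\frac1T\ln\mathrm{Err}^u_T=\mathcal E_u=I^*. \tag{13}$$

### 4.3 Bound for very weak classifiers

By (13), every choice of $(\theta,\alpha,w)$ bounds $\mathcal E_u$ from below, and every scenario bounds it from above. Fix $R$, let $\gamma=2\varepsilon\to0$, and put
$$\theta=\max\big(\tfrac12,\,1-1/\sqrt R\big),\qquad\alpha=\kappa\gamma,\qquad\lambda=\alpha/\theta.$$
We write $\simeq$ for equality up to $O(\gamma^3)$, uniformly in $q$, and call $2q-1$ the *margin* of a probability $q$. Note that $\mathcal E_0\simeq\gamma^2/2$.

For the booster, take $w(k)=\phi_\lambda(k/R)$. If $q$ has margin $g$ and $v=1-g^2$, then $\ln\phi_\lambda(q)\simeq-\lambda g+\lambda^2v/2$. Under $B_q$, the margin $\hat g$ of $k/R$ has mean $g$ and variance $v/R$, so $1-\hat g^2$ has mean $v(1-1/R)$. Expanding to second order,
$$\theta\ln Z\simeq-\alpha\gamma+\frac{\alpha^2}{2\theta},\qquad\ln\phi_\alpha(q)\simeq-\alpha g+\frac{\alpha^2v}2,$$
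$$(1-\theta)\ln B_q\big[w^{-\theta/(1-\theta)}\big]\simeq\alpha g-\frac{\alpha^2v}{2\theta}\Big(1-\frac1R\Big)+\frac{\alpha^2v}{2(1-\theta)R}.$$
Adding these and maximizing over $v\in[0,1]$ gives
$$\ln(Z^\theta C)\simeq-\alpha\gamma+\frac{\alpha^2}2\max\Big(\frac1\theta,\ 1+\frac1{R\theta(1-\theta)}\Big).$$
The maximum equals $1/\kappa$, so $\mathcal E_u\ge\kappa\gamma^2/2-O(\gamma^3)$.

For the learner, let $\nu=1/(2\theta)$ and $\lambda'=\alpha/(R(1-\theta))$. Take
$$P=(1-\nu)\big(pB_1+(1-p)B_0\big)+\nu B_p \tag{14}$$
and three items.

- The first two have $u_1=1$, $u_2=0$, $a_i=B_{u_i}$ and $b_i=u_i$. Their total weight is $1-\nu$, divided so that their average margin is $\gamma-\lambda$.
- The third has weight $\nu$ and $a_3=B_{u'}$. The margins of $u'$, $u_3$ and $b_3$ are respectively $\gamma-\lambda/R$, $\ \gamma-\lambda/R-\lambda'$ and $\gamma-\lambda/R-\lambda'-\alpha$.

The three numbers
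$$\frac{1-\nu+\nu/R}{\theta^2},\qquad\frac{\nu}{R(1-\theta)^2},\qquad\frac1\kappa-\nu$$
have a common value $U$, which is $4/R$ if $R\le4$ and $\nu$ if $R\ge4$. The average margin of the $b_i$ is thus $\gamma-\alpha(\theta U+(1-\theta)U+\nu)=0$, as a scenario requires.

By convexity, $I_1\le\frac12(1-\nu+\nu/R)\lambda^2+O(\gamma^3)\simeq U\alpha^2/2$. Also $I_2\simeq\nu R\lambda'^2/2=U\alpha^2/2$ and $I_3\simeq\nu\alpha^2/2$. The cost is at most $\alpha^2/(2\kappa)+O(\gamma^3)$. Together with the booster's bound, this gives the first half of (4):
$$\mathcal E_u=2\kappa\varepsilon^2+O(\varepsilon^3).$$

Two features of this computation deserve mention.

- The ML update is optimal to first order among all uniform boosters. For $R\ge4$, the step $\lambda=2\varepsilon$ is, to first order, that of Adaboost. For $R<4$, we shrank it by the factor $2R/(R+4)$.
- The learner also changes strategy at $R=4$. Up to that value, $\nu=1$ and its targets only get answers that are nearly coin tosses. Beyond it, they get a mixture of these and of deterministic answers.

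### 4.4 Bound for many samples

Now fix $\varepsilon$ and let $R$ be large. Choose $u<p$ with $R\,d(p\|u)=\mathcal E_0$, so that $p-u=\Theta(1/\sqrt R)$. Take (14) with $\nu=\frac12$, the two deterministic items with weight $\frac14$ each, and the third item $(\frac12,u,B_p,\frac12)$. Then $I_1\le\mathcal E_0/2=I_2$, so
$$\mathcal E_u\le\tfrac12\mathcal E_0+\tfrac12d(\tfrac12\|u)=\mathcal E_0-\Theta(1/\sqrt R).$$
With (9), this proves the first half of (5).

## 5 Adaptive sampling

The targets of Section 4 hide among unlucky ordinary examples. Such examples are rare, so an adaptive booster can afford to examine all of them closely.

### 5.1 Building the classifier

Let
$$\alpha=\frac12\ln\frac{q^*}{1-q^*}>0,\qquad s=\ln\frac{p(1-q^*)}{(1-p)q^*}>0,\qquad A=e^{s(T^{2/3}+R)},$$
and write $\phi=\phi_\alpha$.

Each example is at first sampled $R$ times per stage, and the booster records $Y_{t,n}=\sum_{i\le t}(k_{i,n}-Rp)$. The example is *flagged* at the first stage $\tau_n$ at which $Y_{t,n}<-T^{2/3}$; we set $\tau_n=\infty$ if there is none.

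When an example is flagged, the booster makes $T^4$ fresh calls on it to each of $h_1,\dots,h_{\tau_n}$. It then does the same with each later classifier. From the resulting ML estimates it computes $\hat L_{t,n}=\prod_{i\le t}\phi(\hat q_{i,n})$, which estimates $L_{t,n}=\prod_{i\le t}\phi(q_{i,n})$.

For $t\ge0$, the weights $D_{t+1}(n)$ are proportional to
$$\omega_{t,n}=\begin{cases}(R/\sqrt T)\,e^{-Y_{t,n}/\sqrt T}&\text{if }t<\tau_n,\\[2pt] 2\sinh(\alpha)\,\hat L_{t,n}\,e^{(t+1)\mathcal E_a}/A&\text{if }t\ge\tau_n.\end{cases}$$
The first line keeps flags rare, and the second runs Adaboost on the flagged examples. The output is the majority vote of the $h_t$.

### 5.2 Bound on the expected error

The function $q\mapsto\ln\phi(q)+R\ln\big(qe^{s(1-p)}+(1-q)e^{-sp}\big)$ is concave. At $q^*$ its value is $-\mathcal E_a$, and its derivative is
$$\frac{(\frac12-q^*)+R(p-q^*)}{q^*(1-q^*)}=0.$$
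Hence, for all $q$,
$$\phi(q)\,B_q\big[e^{s(k-Rp)}\big]\le e^{-\mathcal E_a}. \tag{15}$$
Taking $q=p$ and using Jensen's inequality gives $\phi(p)\le e^{-\mathcal E_a}$.

We drop the index $n$ when considering a single example. By (15), the process $L_te^{t\mathcal E_a+sY_t}$, stopped at $\tau\wedge T=\min(\tau,T)$, is a supermartingale. Since $Y_{\tau\wedge T}\ge-T^{2/3}-R$,
$$\mathbb E\big(L_{\tau\wedge T}\,e^{(\tau\wedge T)\mathcal E_a}\big)\le A. \tag{16}$$

Give each example the potential
$$e^{-Y_{t\wedge\tau}/\sqrt T}+\mathbf 1_{t\ge\tau}\,\hat L_te^{t\mathcal E_a}/A,$$
and let $\Phi_t$ be its average over the examples, so that $\Phi_0=1$. Assume $T\ge R^2$. At stage $t+1$, given the past and $h_{t+1}$, the potential changes in three ways.

- For an unflagged example, we use $e^x\le1+x+x^2$ for $|x|\le1$. The first term grows in expectation by at most $(R^2/T)e^{-Y_t/\sqrt T}-\omega_t(q_{t+1}-p)$.
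- For a flagged example, $\phi(\hat q_{t+1})$ has mean $\phi(p)-2\sinh(\alpha)(q_{t+1}-p)$. The second term grows in expectation by at most $-\omega_t(q_{t+1}-p)$.
- A newly flagged example acquires a second term. Its new calls are fresh and $\phi$ is affine, so this term has conditional mean $L_\tau e^{\tau\mathcal E_a}/A$. By (16), these contributions have expectation at most 1 per example, summed over all stages.

By (1), $\sum_n\omega_{t,n}(q_{t+1,n}-p)\ge0$. Therefore
$$\mathbb E(\Phi_T)\le2(1+R^2/T)^T\le2e^{R^2}. \tag{17}$$

A flagged example has potential at least $e^{T^{1/6}}$ and costs $T^5$ extra calls. By (17), the expected number of extra calls is at most $2e^{R^2-T^{1/6}}T^5N$, which is less than $RN$ for large $T$. The booster thus respects the budget of horizon $T+1$, if it ignores the last classifier.

As in (6), the error on an example is at most $L_T$. By (16), the examples that are never flagged contribute at most $Ae^{-T\mathcal E_a}$ to $\mathbb E(\mathrm{Loss})$.

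For a flagged example, Hoeffding's inequality shows that all the estimates are within $1/T$ of the truth, except with probability $2Te^{-2T^2}$. In the exceptional case we bound the error by 1. Otherwise $L_T=O(\hat L_T)$, because $\ln\phi$ is Lipschitz. By (17), flagged examples thus contribute $O(Ae^{-T\mathcal E_a})$. We conclude that
$$\mathrm{Err}^a_{T+1}\le e^{-T\mathcal E_a+O(T^{2/3})}. \tag{18}$$

### 5.3 Bound for any adaptive booster

For $x\ge0$ and $0<b\le p$, let
$$G(x,b)=\min_q\ \big\{x\,d(p\|q)+d(b\|q)\big\}.$$
The minimum is at $q=(xp+b)/(x+1)$, so $\mathcal E_a=G(R,\frac12)$. This is the cost, per stage, of an example that appears to have success probability $p$ in $x$ training calls, and $b$ at run time.

**Unequal treatment of the classes.** A booster could sample one class more than the other, and bias $H$ to compensate. We first show that this does not help. For real $R>0$ and $x_+,x_-\ge0$ with $x_++x_-\le2R$, we claim that there is $b\in[1-p,p]$ such that
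$$G(x_+,b)\le G(R,\tfrac12)\qquad\text{and}\qquad G(x_-,1-b)\le G(R,\tfrac12). \tag{19}$$

If both $x_\pm\le R$, take $b=\frac12$. Otherwise assume, by symmetry, that $x_+>R$. For $b<p$, the function $G(\cdot,b)$ increases strictly from 0 towards $d(b\|p)$. Define $b_0\in(\frac12,p)$ by $d(b_0\|p)=G(R,\frac12)$. The equation $G(x(b),b)=G(R,\frac12)$ then defines a smooth function $x(b)$ on $(0,b_0)$, with $x(\frac12)=R$ and $x(b)\to\infty$ as $b\to b_0$.

Let $q$ be the minimizer at $(x(b),b)$. Implicit differentiation and the identity $q-b=x(b)(p-q)$ give
$$x'(b)=x(b)\cdot\frac{p-q}{d(p\|q)}\cdot\frac1{q-b}\int_b^q\frac{dt}{t(1-t)}.$$
So $x(b)$ and $q$ increase with $b$. The second factor increases too, since $d(p\|\cdot)$ is convex and vanishes at $p$.

The third factor is an average of $1/(t(1-t))$. For $b>\frac12$, this function is at most its value at $b$ on $[1-b,b]$, and it increases beyond $b$. As $q$ is increasing, the third factor is at least as large at $b$ as at $1-b$.

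Hence $x'(b)\ge x'(1-b)$, and so $x(b)+x(1-b)\ge2R$ on $[\frac12,b_0)$. Choosing $b$ with $x(b)=x_+$ gives $x(1-b)\ge x_-$, which proves (19).

**The learners.** Fix a small $\eta>0$, and put $p'=p/(1-\eta)<1$ and $R'=R+\eta$. Let $G'$ be defined like $G$, with $p'$ in place of $p$. Take a fixed even $N>4\eta^{-3}$, with $N/2$ examples of each label.

The learner $\mathcal A_0$ always uses the success probability $p'$ on every example. The learner $\mathcal A_{n,q}$ does the same, except that it uses $q$ on example $n$ whenever $D_t(n)\le\eta$. Both satisfy (1).

Run any adaptive booster against $\mathcal A_0$. By Markov's inequality, with probability at least $\eta/R'$ it makes at most $R'NT$ calls. On this event, let $x_\pm NT/2$ be the numbers of calls on the two classes, and choose $b$ as in (19), for $G'$ and $R'$.

Feed $H$ independent bits, each equal to $+1$ with probability $b$. For one of the two labels $y$, the output is $-y$ with probability at least $\frac12$. Each bit equals $y$ with probability $b_y$, where $b_+=b$ and $b_-=1-b$.

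At least a fraction $\eta/(1+\eta)$ of the examples of label $y$ received at most $(1+\eta)x_yT$ calls. At most $\eta^{-2}$ examples had $D_t(n)>\eta$ at more than $\eta T$ stages. By the choice of $N$, some example $n$ of label $y$ is in the first group and not in the second.

The triple $(n,x_+,x_-)$ takes $O(T^2)$ values. We can therefore fix $n$, $x\le2R'$ and $b\in[1-p',p']$, with $G'(x,b)\le G'(R',\frac12)$, for which the following holds. Let $P_0$ be the law of a training run against $\mathcal A_0$, followed by $T$ independent answers, each equal to $y_n$ with probability $b$. Then $P_0(F)=\Omega(T^{-2})$, where $F$ is the event that:

- example $n$ receives at most $(1+\eta)xT$ calls;
- $D_t(n)>\eta$ at no more than $\eta T$ stages;
- $H$ maps the $T$ answers to $-y_n$.

**Change of measure.** Let $q=(xp'+b)/(x+1)\in[1-p',p']$. Let $P_1$ be the law of a training run against $\mathcal A_{n,q}$, followed by the true run-time answers on $X_n$. Then $\ln(dP_0/dP_1)$ is a sum of uniformly bounded terms, of two kinds.

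There is one term for each training call to an $h_t(X_n)$ with $D_t(n)\le\eta$. Under $P_0$, these are successive terms of an i.i.d. sequence of mean $d(p'\|q)$.

There is also one term for each run-time answer. Except at the stages with $D_t(n)>\eta$, these agree with an i.i.d. sequence of mean $d(b\|q)$.

Apply Hoeffding's inequality to the partial sums of both sequences. On $F$, outside an event of $P_0$-probability $e^{-\Omega(T)}$,
$$\ln\frac{dP_0}{dP_1}\le T\big(x\,d(p'\|q)+d(b\|q)+O(\eta)\big)\le T\big(G'(R',\tfrac12)+O(\eta)\big),$$
where the constant in $O(\eta)$ depends only on $\varepsilon$ and $R$. Against $\mathcal A_{n,q}$, we thus have
$$\mathbb E(\mathrm{Loss})\ge P_1(F)/N\ge\Omega(T^{-2})\,e^{-T(G'(R',1/2)+O(\eta))}.$$
Letting $T\to\infty$ and then $\eta\to0$ gives $\mathrm{Err}^a_T\ge e^{-T\mathcal E_a-o(T)}$. With (18), this completes the proof of (3).

Finally, $p-q^*=\varepsilon/(R+1)$, and Taylor expansions of (2) give
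$$\mathcal E_a=\frac{2R\varepsilon^2}{R+1}+O(\varepsilon^3)\quad(\varepsilon\to0),\qquad\mathcal E_a=\mathcal E_0-\frac{\varepsilon^2}{2p(1-p)R}+O(R^{-2})\quad(R\to\infty).$$
These are the remaining halves of (4) and (5).

## 6 Discussion and conclusions

We have determined the error exponent of probabilistic boosting when the success probabilities must be estimated. One call per example and classifier already gives exponential convergence, but no finite number gives the full rate of Adaboost. Since the lower bounds allow any function $H$, trees and matryoshki cannot avoid this loss. Nor can the stopping rules of [4], to which the adaptive lower bound applies whenever they respect the budget.

The exponents also say how to divide the training time. Suppose the edge is small, and that training a classifier takes as long as $S$ sampling passes over the dataset. The time needed to reach a given small error is then proportional to $S+R$ divided by the exponent. For large $S$, the best choice is $R\sim(S/2)^{2/3}$ with uniform sampling, and $R\sim\sqrt S$ with adaptive sampling.

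Some questions remain open. The learners of Section 5.3 see only the current weights, whereas that of Section 4.2 remembers its oracles' answers. Against learners that see only the current weights, the adaptive exponent is therefore still $\mathcal E_a$, with the budget defined as above, but we only know that the uniform one lies between $\mathcal E_u$ and $\mathcal E_a$. Our boosters also use the value of $\varepsilon$, and the constants of the adaptive one are far from practical. A parameter-free algorithm with the same rate would be of interest, as would the exponents when each classifier may be called several times at run time.
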